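# Counting the undominated states in Sinha–Zoltners instances of the Multiple-Choice Knapsack Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Sinha–Zoltners test instances of the Multiple-Choice Knapsack Problem, each of $k$ classes is formed by sorting $m$ random weights and $m$ random profits, so that no item is dominated. We ask how many of the $m^k$ solutions are undominated, that is, how many states dynamic programming keeps when it prunes by dominance alone. For continuous uniform data we derive an exact formula for the expected number of states in terms of the sensitivity of an optimal solution. The formula gives the bound $1+k^2(m-1)$ for all $k$ and $m$, and the value $(4-o(1))m$ for two classes. For $k\to\infty$ and $2\le m\le k^{1/5}$ we show that the expectation is asymptotic to $(\pi^2/3)\gamma_mk^2/\ln k$, where $\gamma_m$ is an explicit integral and $\gamma_m/m\to1$ as $m\to\infty$.

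*Keywords:* Knapsack problem; Dynamic programming; Dominance; Probabilistic analysis

## 1. Introduction

Consider $k$ classes $N_1,\dots,N_k$ with $m\ge2$ items each, $n=km$ in all. Item $j$ of class $N_i$ has weight $w_{ij}$ and profit $p_{ij}$. A *solution* $x=(x_1,\dots,x_k)$ names one item in each class and has weight and profit

$$w(x)=\sum_{i=1}^k w_{ix_i},\qquad p(x)=\sum_{i=1}^k p_{ix_i}.\tag{1}$$

The *Multiple-Choice Knapsack Problem* (MCKP) asks for the largest $p(x)$ subject to $w(x)\le c$. A solution is *dominated* if another one has no more weight and no less profit. Dynamic programming in the style of Nemhauser and Ullmann (1969) adds one class at a time and keeps only the undominated solutions, called *states*. Let $Y$ be the set of states when all classes have been added.

Pisinger (1995) tests his algorithm for MCKP on five families of instances. In one of them, due to Sinha and Zoltners (1979), each class receives $m$ random weights and $m$ random profits, and the two lists are sorted separately before being paired. He points out that these *SZ instances* contain no dominated items. His bound on the number of states is $2c$, which grows with the data range. This raises a question: how much does dominance remove among the solutions, when it removes nothing among the items?

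We study SZ instances with independent, continuous uniform draws, which is the limit of a large data range. We apply no upper bound tests, so $Y$ is the set of states of a complete core without reduction.

The closest earlier work concerns independent profits. Beier and Vöcking (2004) gave polynomial bounds on the expected number of states in the 0–1 Knapsack Problem, and a quadratic lower bound for specially chosen weights. Beier, Röglin and Vöcking (2007) proved an $O(n^2)$ bound for arbitrary solution sets with $n$ binary variables and independent uniform profits. When both objectives are random, the lower bound of Goyal and Rademacher (2012) is only linear. Sorting destroys the independence these results need. Sums of two random lists serve as benchmarks for Funke et al. (2024), who measure their size experimentally. Recent worst-case bounds for MCKP, such as that of Pawlewicz (2026), depend on the size of the weights.

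We prove the following.

1. For all $k$ and $m$ we have $\mathbb E|Y|\le1+k^2(m-1)<kn$. This holds even if the weights are fixed arbitrarily and only the profits are random.
2. For $k=2$ we have $\mathbb E|Y|=(4-o(1))m$ as $m\to\infty$, so the first bound is asymptotically attained.
3. If $k\to\infty$ and $2\le m\le k^{1/5}$, then
$$\mathbb E|Y|=(1+o(1))\,\frac{\pi^2}{3}\,\frac{\gamma_mk^2}{\ln k},$$
with $\gamma_m$ defined in (5). If also $m\to\infty$, this is $(\pi^2/3+o(1))\,kn/\ln k$.

The case $m=2$ is a 0–1 Knapsack Problem whose weights and profits are independent with density $2(1-t)$ on $[0,1]$. Here $\gamma_2=43/135$, and the number of states is smaller than the quadratic bound by a logarithmic factor. We know of no earlier sharp asymptotics for a knapsack model with random weights and profits.

Several ideas are borrowed. Beier and Vöcking (2004) count states through the profit gaps between them, and our formula is an exact form of their argument for long-tailed profits. Ordering changes by their loss, and the scale $\ln^2k/k$ of the total loss, go back to Lueker (1982) and Goldberg and Marchetti-Spaccamela (1984). Treating the weights of good solutions as nearly independent follows the random-cost picture of Mertens (2000). Other credits are given where they are used.

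Section 2 collects the properties of a single class, and Section 3 proves the exact formula and the first two results. Section 4 describes the cheap changes to the break solution. Section 5 shows how they fill the knapsack, and Section 6 counts how many of them separate two optimal solutions. Section 7 proves the third result.

## 2. Fundamental properties

We draw the data from $[0,m]$ and subtract the smallest profit in each class, so that $p_{i1}=0$. Neither choice affects $Y$. Define the *spacings* $\Delta_{ij}=p_{ij}-p_{i,j-1}$ for $j\ge2$, and the *slack* $\sigma_i=m-p_{im}$.

The spacings of $N_i$ have density proportional to $\sigma_i$ on the simplex $\{\Delta_{ij}\ge0,\ \sigma_i\ge0\}$. Since $\sigma_i/m$ has the Beta$(2,m-1)$ distribution, $\mathbb E[1/\sigma_i]=1$. Weighting by $1/\sigma_i$ therefore defines a probability $\Pr_i^*$, with expectation $\mathbb E_i^*$. Under it the spacings of $N_i$ are uniform on the simplex, and all other data are unchanged. We have

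$$\mathbb E\,p_{im}=\frac{m(m-1)}{m+1},\qquad \mathbb E_i^*p_{im}=m-1.\tag{2}$$

The Dirichlet formula shows that a difference of two weights, or of two profits, in a class has density at most 1 under both laws. Under the original law, two consecutive such differences have joint density at most 1.

**Proposition 1.** *Let $f\ge0$, $\theta\ge0$ and $\beta\in[0,\infty]$ be functions of the weights and of the spacings other than $\Delta=\Delta_{ij}$. Then*

$$\mathbb E\bigl[f\,\mathbf 1(0<\Delta-\theta<\beta)\bigr]=\mathbb E_i^*\bigl[f\min\{(\Delta-\theta)_+,\beta\}\bigr].\tag{3}$$

**Proof.** Fix the other variables. As functions of $\Delta\in[0,z]$, where $z=\Delta+\sigma_i$, the two joint densities are $a(z-\Delta)$ and $a$, with the same $a$. Integrating over $\Delta$ gives $\frac12af\,[(z-\theta)_+^2-(z-\theta-\beta)_+^2]$ on both sides. □

**Definition 1.** Let $B_u(j)=\binom{m-1}{j}(u/m)^j(1-u/m)^{m-1-j}$. Put

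$$\eta(u,v)=\sum_{j=0}^{m-2}\frac{B_u(j)B_v(j)}{j+1}\tag{4}$$

on $[0,m]^2$, and $\eta=0$ elsewhere. Further put

$$\rho(\lambda)=\int_0^\infty\eta(u,\lambda u)\,du,\qquad \gamma_m=\iint v\,\eta(u,v)\,\rho(v/u)\,du\,dv.\tag{5}$$

**Definition 2.** Given a class and a slope $\lambda>0$, let $X_j=p_{ij}-\lambda w_{ij}$. Items $j<j'$ form a *$\lambda$-pair* if $X_l<X_j$ for $l<j$, $X_l<X_{j'}$ for $l>j'$, and all items between them lie below the segment joining them. The *displacement* of the pair is $(w_{ij'}-w_{ij},\,p_{ij'}-p_{ij})$.

The next proof is the cyclic argument of Spitzer (1956).

**Proposition 2.** *The expected number of $\lambda$-pairs with displacement in a set $B$ is $\iint_B\eta$. The same holds for the edges of the upper convex boundary of the class.*

**Proof.** The $m-1$ steps between consecutive items are exchangeable. Fix $r=j'-j$, and move the $r$ steps from $j$ to $j'$ to the front. The conditions on $l<j$ and $l>j'$ say that the walk formed by the other steps attains its maximum of $X$ after $j-1$ steps. Almost surely this holds for exactly one $j$.

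Exactly one of the $r$ cyclic shifts of the first $r$ steps stays below its chord, and their sum has density $B_u(r-1)B_v(r-1)$. Dividing by $r$ and summing over $r$ gives (4). For edges, use the same argument with $\lambda$ equal to the slope of the chord. □

From now on $C$ denotes an absolute constant which may change from line to line.

**Proposition 3.** *The function $\eta$ is symmetric. On $[0,m]^2$ we have $\eta\le1$ and $|\partial\eta/\partial v|\le2$, and on $[0,1]^2$ we have $\eta\ge e^{-2}$. For $v\le u\le m$,*

$$\eta(u,v)\le \frac{C\exp(-(\sqrt u-\sqrt v)^2/4)}{(1+u)\sqrt{1+\min\{u,m-u\}}},\tag{6}$$

$$\eta(u,v)\ge C^{-1}(1+u)^{-3/2}\quad\text{if } u\le m/2 \text{ and } \sqrt u-\sqrt v\le1.\tag{7}$$

**Proof.** The first claims follow from (4), using $\sum_j|\partial B_v(j)/\partial v|\le2$ and $B_u(0)\ge1/e$ for $u\le1$.

Put $h=(\sqrt{uv}+\sqrt{(m-u)(m-v)})/m$ and $z=\sqrt{uv}/h\in[v,u]$. Then $B_u(j)B_v(j)=h^{2(m-1)}B_z(j)^2$, so $\eta(u,v)=h^{2(m-1)}\eta(z,z)$. We have $1-h\ge(\sqrt u-\sqrt v)^2/(2m)$, and for $u\le m/2$ also $1-h\le(\sqrt u-\sqrt v)^2/m$.

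The largest value of $B_z$ is $O((1+\min\{z,m-z\})^{-1/2})$, and $\sum_jB_z(j)/(j+1)\le\min\{1,1/z\}$. This gives (6) when $v\ge u/4$. When $v<u/4$, half of the exponent absorbs the polynomial factors.

For $z\le m/2$, Chebyshev's inequality puts mass at least $1/4$ on $O(1+\sqrt z)$ values $j\le m-2$, all of size $O(1+z)$. Cauchy–Schwarz now gives (7). □

Let $b_i$ be the item maximizing $X_j$, which is the LP-optimal choice at slope $\lambda$. If $b_i>1$, let $b_i^-$ maximize $X_j$ over $j<b_i$, and put $\delta=w_{ib_i}-w_{ib_i^-}$.

**Proposition 4.** *For every $\lambda>0$, $\ \Pr_i^*(b_i>1,\ \delta\in B)=\int_B\eta(u,\lambda u)\,du$.*

**Proof.** Apply (3) to each $j$, with $\Delta-\theta=X_j-\max_{l<j}X_l$ and $\beta=\varepsilon$, and sum over $j$. With $G=X_{b_i}-X_{b_i^-}$ this gives

$$\Pr(b_i>1,\ \delta\in B,\ G<\varepsilon)=\mathbb E_i^*[\min\{G,\varepsilon\};\ b_i>1,\ \delta\in B].$$

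Three of the $X_j$ lie within $\varepsilon$ of each other with probability $O(m^3\varepsilon^2)$. Outside this event, the event on the left says that there is a $\lambda$-pair with $u\in B$ and $0<v-\lambda u<\varepsilon$, and that pair is unique. Use Proposition 2, divide by $\varepsilon$, and let $\varepsilon\to0$. □

**Corollary 1.** *We have $\gamma_m/m\to1$ as $m\to\infty$. Hence $\gamma_m=\Theta(m)$ for $m\ge2$.*

**Proof.** Proposition 4 gives $\rho\le1$, and Proposition 2 gives $\iint v\eta=\mathbb E\,p_{im}$. By (6), slopes outside a fixed neighbourhood of 1 contribute only a bounded amount to this integral. If $m\to\infty$ and $\lambda\to1$, Fatou's lemma gives

$$\liminf\rho(\lambda)\ge\sum_{j\ge0}\int_0^\infty\frac{e^{-2u}u^{2j}}{j!^2(j+1)}\,du=\frac12\sum_{j\ge0}\frac{1}{j+1}\binom{2j}{j}4^{-j}=1.\qquad\square$$

## 3. An exact formula

Fix increasing weights in each class such that all solutions have different weights. We use the following notation.

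- $x(P)$ is the lightest solution with profit at least $P$, for $0<P\le P_{\max}=\sum_ip_{im}$.
- $y(x)$ is the most profitable solution lighter than $x$. If $x$ is a state, this is the preceding state.
- For $x_i>1$, $y^i(x)$ is the most profitable solution $y$ that is lighter than $x$ and has $y_i<x_i$.
- $D(x,y)$ is the number of classes $l$ with $y_l<x_l$.

Thus $D(x,y^i(x))$ measures sensitivity. It counts the classes that go down when class $N_i$ is forced down and the rest is reoptimized.

**Proposition 5.** *For every class $N_i$ and every function $f(x,y)\ge0$ that does not depend on the profits,*

$$\mathbb E\sum_{x\in Y:\ y(x)_i<x_i}f(x,y(x))=\mathbb E_i^*\int_0^{P_{\max}}\mathbf 1(x_i>1)\,f(x,y^i(x))\,dP,\tag{8}$$

*where $x=x(P)$ in the integral. In particular,*

$$\mathbb E|Y|=1+\sum_{i=1}^k\mathbb E_i^*\int_0^{P_{\max}}\frac{\mathbf 1(x_i>1)}{D(x,y^i(x))}\,dP.\tag{9}$$

**Proof.** Fix $x$ with $j=x_i>1$. Increasing $\Delta=\Delta_{ij}$ raises the profits of all solutions $z$ with $z_i\ge j$ equally, and leaves the others alone. So $y^i(x)$ does not depend on $\Delta$. Neither does

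$$\beta=p(x)-\max\{p(z):\ w(z)<w(x),\ z_i\ge j\},$$

which is $\infty$ if the set is empty.

We have $p(x)-p(y^i(x))=\Delta-\theta$ with $\theta$ independent of $\Delta$. Lowering $x_i$ by one gives a candidate for $y^i(x)$, so $\theta\ge0$.

Up to ties of probability zero, $x$ is a state with $y(x)_i<x_i$ exactly when $0<\Delta-\theta<\beta$, and then $y(x)=y^i(x)$. On the other hand, the levels $P$ with $x(P)=x$ form an interval of length $\min\{(\Delta-\theta)_+,\beta_+\}$. Apply (3) and sum over $x$ to get (8).

For (9), take $f=1/D$ and sum over $i$. Every state except the lightest is then counted once. □

**Corollary 2.** *For any fixed increasing weights, and hence also for SZ instances, $\mathbb E|Y|\le1+k^2(m-1)$.*

**Proof.** We have $D\ge1$, and $\mathbb E_i^*P_{\max}\le k(m-1)$ by (2). If some solutions have equal weight, perturb the weights slightly and independently of the profits. Every state remains a state. □

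**Corollary 3.** *For SZ instances with $k=2$, $\ \mathbb E|Y|=(4-o(1))m$ as $m\to\infty$.*

**Proof.** If $y=y(x)$ were lower than $x$ in both classes, then $(y_1,x_2)$ would be lighter than $x$ and more profitable than $y$. So $D(x,y(x))=1$, and (8) with $f=1$ gives

$$\mathbb E|Y|=1+2\,\mathbb E_1^*\int\mathbf 1(x_1(P)>1)\,dP.$$

As $\mathbb E_1^*P_{\max}=2m-O(1)$, it remains to show that the levels with $x_1(P)=1$ have expected length $o(m)$. Their length is at most $\sum_j\Delta_{2j}\mathbf 1((1,j)\in Y)$.

Fix $r$ and let $j>r$. If $(1,j)\in Y$, then none of the solutions $(1+s,j-s)$ with $1\le s\le r$ dominates it. By exchangeability the probability of the latter event does not depend on $j$. As $m\to\infty$, the spacings involved become independent standard exponentials. The probability therefore tends to the probability $\pi_r$ that a planar random walk with independent, symmetric, continuous coordinates avoids a given quadrant for $r$ steps.

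This walk lies in the quadrant with probability $1/4$ at each step, so $\pi_r\to0$ by the Hewitt–Savage law. Since $\mathbb E\Delta_{2j}^2\le2$, the expected length is at most $O(r)+m\sqrt{2\pi_r+o(1)}$. Let $m\to\infty$ and then $r\to\infty$. □

## 4. Moves from the break solution

In the rest of the paper $k\to\infty$ and $2\le m\le k^{1/5}$. Put $L=\ln k$ and $K=(\ln L)^2$. An event is *likely* if it fails with probability $O(L^{-2})$. All estimates are uniform in $m$ and in the slope.

Fix a slope $\lambda$ such that $\kappa=\min\{\lambda,1/\lambda\}\ge L^{-3}$. The *loss* of item $j$ is $\ell=k(X_{b_i}-X_j)/\max\{1,\lambda\}$. Its *size* $d$ is its signed change from $b_i$, measured in weight if $\lambda\le1$ and in profit if $\lambda>1$. Sizes and losses add over the classes. Measured from the break solution $(b_1,\dots,b_k)$, a solution of total size $d$ and total loss $\ell\ge0$ has

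$$(w,p)=(d,\ \kappa d-\ell/k)\quad\text{if }\lambda\le1,\qquad (w,p)=(\kappa d+\ell/k,\ d)\quad\text{if }\lambda>1.\tag{10}$$

We call the line $\ell=0$ the *LP line*. A *move* is an item $j\ne b_i$ with loss at most $\ell_0=L^3\sqrt m$.

Let $\nu$ be the measure on $\mathbb R$ with the even density $\nu(d)=\eta(|d|,\kappa|d|)$, and put $U=\min\{m/2,(1-\kappa)^{-2}\}\ge1$. Proposition 3 gives

$$\nu([2^s,2^{s+1}))\le C2^{-s/2}\ \ (s\ge0),\qquad \nu([2^s,2^{s+1}))\ge C^{-1}2^{-s/2}\ \ (2\le2^{s+1}\le U).\tag{11}$$

If $KU<u\le m$, then $U=(1-\kappa)^{-2}$ and $(\sqrt u-\sqrt{\kappa u})^2\ge K/4$. So by (6),

$$\nu(\{|d|>KU\})\le Ce^{-K/16}.\tag{12}$$

Let $\Pi$ be a Poisson process on $\mathbb R\times(0,\infty)$ with intensity $\nu(d)\,dd\,d\ell$.

**Proposition 6.** *A collection of $k-2$ independent classes can be coupled with $\Pi$ so that the following is likely: each class has at most one move, and the pairs $(d,\ell)$ of the moves are exactly the points of $\Pi$ with $\ell\le\ell_0$.*

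**Proof.** Put $\varepsilon=\ell_0/k$ and consider one class. A $\lambda$-pair whose losses differ by at most $\ell_0$ consists of $b_i$ and a move. Conversely, a move that is alone in its class forms a $\lambda$-pair with $b_i$. By the density bounds of Section 2, the expected number of moves that are not alone is $O(m^3\varepsilon^2)$.

By Proposition 2 and (10), these $\lambda$-pairs have intensity $\eta(|d|,\kappa|d|\pm\ell/k)/k$ in $(d,\ell)$. By Proposition 3 this is within $O((m+1/\kappa)\varepsilon^2)$ of $\nu(d)/k$ in $L^1$. The term $1/\kappa$ accounts for the boundary of $[0,m]^2$.

So one class is within total variation $O((m^3+1/\kappa)\varepsilon^2)$ of a Poisson process of intensity $\nu(d)/k$ on $\ell\le\ell_0$. Summing over the classes, and adding $O(\varepsilon)$ for the two missing ones, gives $O(k^{-1/6})$. □

## 5. Filling the knapsack

In this section and the next, the moves are the points of $\Pi$ with $\ell\le\ell_0$, together with one fixed move $e_0$ of loss 0. The latter will represent the fractional class. Every set $S$ of moves is a solution, with weight and profit given by (10).

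Let $d_0=2^{s_0}$ be the power of two in $[L^{0.1},2L^{0.1})$. A point of $\Pi$ has *scale* $s\ge1$ if $2^s\le|d|<2^{s+1}$, and scale 0 if $|d|<2$. It is *small* if $|d|<d_0$, and *large* otherwise. The move $e_0$ counts as large and has no scale.

Let $\alpha=\nu((-d_0,d_0))=\Theta(1)$, and define

$$T=\frac{6L}{\pi^2\alpha},\qquad \ell^*=\frac{LT}{2},\qquad q_e=e^{-\ell_e/T},\qquad f_e=\frac{q_e}{1+q_e}.\tag{13}$$

The losses of the small points form a Poisson process of rate $\alpha$. The functions $\ln(1+e^{-t})$, $t/(1+e^t)$ and $e^t/(1+e^t)^2$ have integrals $\pi^2/12$, $\pi^2/12$ and $1/2$ over $t>0$. By Bernstein's inequality it is therefore likely that, summing over the small points and with errors $O(L^{2/3})$,

$$\sum_e\ln(1+q_e)\approx\frac L2,\qquad \sum_e\frac{f_e\ell_e}{T}\approx\frac L2,\qquad \sum_ef_e(1-f_e)\approx\frac{3L}{\pi^2}.\tag{14}$$

It is also likely that $\sum_ef_e(1+\ell_e^2/T^2)=O(L)$.

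**Proposition 7.** *It is likely that for every $t$ with $|t|\le L^{0.7}$ there is a set $S$ of moves, each with $|d|<d_0/2$, such that $|d(S)-t|\le1/k$ and $\ell(S)\le(1+o(1))\ell^*$.*

**Proof.** Since $\nu\ge e^{-2}$ on $[-1,1]$, we may split off an independent *reserve* of constant intensity $L^{-0.1}$ on $[-1,1]\times(0,\infty)$. The other points with $|d|<d_0/2$ have rate $\alpha-o(1)$. In this proof we use (13) and (14) for these points, with their rate in place of $\alpha$. This changes $\ell^*$ by a factor $1+o(1)$.

*Many cheap sets.* Condition on the losses, and include each point independently with probability $f_e$. By Chebyshev's and Markov's inequalities, with probability at least $1/2$ the resulting set has $O(L)$ elements and $\ell(S)/T=L/2+O(L^{2/3})$. Each such set has probability

$$e^{-\ell(S)/T}\prod_e(1+q_e)^{-1}=e^{-L+O(L^{2/3})}.$$

So we can choose $F=\lfloor ke^{-CL^{2/3}}\rfloor$ of them, using the losses only.

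The sizes are still independent and symmetric, with bounded density and $|d|<d_0$. By Hoeffding's and Markov's inequalities it is likely that at least $F/2$ of the chosen sets have $|d(S)|\le L^{0.65}$. Divide the line into cells of length $1/(2k)$. The expected number of ordered pairs of sets in a common cell is $F+O(F^2/k)=O(F)$, so this number is likely $O(FL^2)$. By Cauchy–Schwarz, those $F/2$ sets occupy $\Omega(F/L^2)$ cells. Hence some closed unit interval $J$ within distance $L^{0.65}+2$ of the origin meets the occupied cells in a set $V_0$ of measure at least $e^{-CL^{2/3}}$.

*Growth.* This step follows Lueker (1998). Let $d_1,d_2,\dots$ be the sizes of the $\lceil L^{0.7}\rceil$ cheapest reserve points, and put $V_j=J\cap(V_{j-1}\cup(V_{j-1}+d_j))$. A point of $J\setminus V_{j-1}$ enters $V_j$ with probability $|V_{j-1}|/2$.

While $|V_{j-1}|\le1/2$, the gain thus has mean at least $|V_{j-1}|/4$, and it never exceeds $|V_{j-1}|$. So $|V_j|\ge\frac98|V_{j-1}|$ with conditional probability at least $1/8$. Only $O(L^{2/3})$ such steps are needed, so the final set $V$ likely has measure at least $1/2$.

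*Transport.* Take the next $\lceil L^{0.8}\rceil$ reserve points. It is likely that the positive sizes, and the negative sizes, each total more than $2L^{0.7}$ in absolute value. Then for every $|t|\le L^{0.7}$ some partial sum $r$ of one sign satisfies $t-r\in J$.

*Last step.* Take the next $\lceil L^{1.5}\rceil$ reserve points. A fixed point of $J$ misses all the translates of $V$ by their sizes with probability at most $(3/4)^{L^{1.5}}$. So it is likely that every point of a grid of spacing $1/k$ in $J$ is reached using one of them. The grid and the cells together cause an error of at most $1/k$.

The reserve points used for any one $t$ likely have total loss $O(L^{1.7})=o(\ell^*)$. □

### 5.1. The structure of undominated sets

There are $O(L)$ scales. By (11) and Poisson tail bounds, the following is likely for all $j\ge K$.

- On every scale $s$, the $j$-th cheapest point has loss at least $j2^{s/2}/C$.
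- If $s\ge1$ and $2^{s+1}\le U$, the $j$-th cheapest point of scale $s$ and of either given sign has loss at most $Cj2^{s/2}$.

Assume this and the conclusion of Proposition 7. Then a set of loss $W$ has at most

$$2K+CW^{1/2}2^{-s/4}\tag{15}$$

moves of scale $s$. If all its moves have scale at most $s$, summing (15) gives

$$|d(S)|\le C\bigl(K2^s+W^{1/2}2^{3s/4}\bigr).\tag{16}$$

The following procedure adds moves of total size within $1/k$ of a given $r$ to a set $Q$ that has no small moves. It starts at a scale $s\ge s_0-1$ with $2^{s+1}\le U$. If $|r|\le L^{0.7}$, it may start at Step 3 instead.

**Algorithm 1.** *Fill.*

*Step 1.* While $|r|\ge2^{s+1}$, add the cheapest unused move of scale $s$ with the sign of $r$, and subtract its size from $r$.

*Step 2.* If $s\ge s_0$, decrease $s$ by one and return to Step 1.

*Step 3.* Add the set which Proposition 7 gives for $r$.

The first scale uses at most $|r|/2^s$ moves, and each later scale at most two. Step 3 uses only scales below $s_0-1$, so no move is used twice.

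We need one comparison principle. Let $S$ be undominated. Suppose that for each $t$ with $|t-d(S)|\le1$ some solution has size within $1/k$ of $t$ and loss at most $\ell'$. Then

$$\ell(S)\le\ell'+2.\tag{17}$$

Otherwise, by (10), the solution for $t=d(S)-1/k$ dominates $S$ when $\lambda\le1$, and the solution for $t=d(S)+1/k$ does so when $\lambda>1$.

**Definition 3.** Let $t$ be an integer. If $U\le L^{3.9}$, let $\mathcal F_t$ consist of all sets of large moves. Otherwise let it consist of those with $|d(Z)-t|\le C_1Ld_0^{3/4}$. The *list* $\mathcal Z_t$ contains the members of $\mathcal F_t$ whose loss is within $C_2L^2$ of the least loss in $\mathcal F_t$. Here $C_1$, and then $C_2$, are sufficiently large constants.

The lists depend on the large moves only. Put $\xi=2L^6/k$.

**Proposition 8.** *The following statements are likely.*

*(a) For every $|t|\le4KU$ some set has size within $1/k$ of $t$ and loss at most $\ell_1=(1+o(1))\ell^*+CK^2\sqrt U$.*

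*Moreover, for every undominated set $S$ with $|d(S)|\le3KU$:*

*(b) The small part of $S$ has loss at most $(1+o(1))\ell^*$.*

*(c) Some lighter set has profit at least $p(S)-\xi$, and some more profitable set has weight at most $w(S)+\xi$.*

*(d) The large part of $S$ lies in $\mathcal Z_t$ for each integer $t$ with $|t-d(S)|\le1$.*

**Proof.** For (a), use Proposition 7 if $U\le L^{0.6}$. Otherwise run Algorithm 1 from the highest permitted scale with $Q=\emptyset$. That scale uses $O(K)$ moves of loss $O(K\sqrt U)$ each, and the costs of the lower scales decrease geometrically. By (17), it follows that $\ell(S)\le\ell_1+2$.

We next prove (b), together with the following claim:

> (∗) For each $t$ with $|t-d(S)|\le1$, some set has size within $1/k$ of $t$ and loss at most $\ell(S)+2\ell^*$.

If $U\le L^{3.9}$, then $\ell_1=(1+o(1))\ell^*$, and (b), (∗) and (d) are immediate. Assume therefore $U>L^{3.9}$, and put $A=L^{0.1}$.

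Call a scale $s$ *heavy* if the moves of $S$ on that scale have total loss at least $A2^{s/2}$. Let $s^*$ be the largest of $s_0-1$ and the heavy scales. Remove from $S$ all moves of scale at most $s^*$. Let $Q$ be what remains, $W$ the loss removed, and $M=\max\{W,\ell^*\}$. Then

$$2^{s^*/2}\le M/A,\qquad M\le\ell_1+2\le L^{0.06}\sqrt U.$$

For $|t-d(S)|\le1$, inequality (16) shows that $r=t-d(Q)$ satisfies $|r|\le CM^2A^{-3/2}\le U$.

No scale of $Q$ is heavy, so by (15) it has $O(\sqrt A)$ moves on each scale. If $|r|\ge d_0$, start Algorithm 1 at the scale with $2^{s+1}\le|r|<2^{s+2}$, and otherwise at Step 3. Each scale uses at most two moves, of loss $O(\sqrt A\,2^{s/2})$. The loss added is therefore at most

$$C\sqrt{A|r|}+(1+o(1))\ell^*=O(MA^{-1/4})+(1+o(1))\ell^*.$$

Now (17) gives $W\le o(M)+(1+o(1))\ell^*$, so $M=(1+o(1))\ell^*$. This proves (b) and (∗).

For (d), note that (b) and (16) bound the size of the small part by $O(Ld_0^{3/4})$. So the large part lies in $\mathcal F_t$. Let $Z^*$ be the cheapest member of $\mathcal F_t$, and run Algorithm 1 with $Q=Z^*$ from scale $s_0-1$. To reach any size within 1 of $d(S)$, Step 1 uses $O(Ld_0^{-1/4})$ moves of loss $O(Ld_0^{1/4})$ each. By (17), $\ell(S)\le\ell(Z^*)+O(L^2)$, which proves (d).

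Finally, (c) follows in both cases from (∗) with $t=d(S)\mp L^6/k$. Here we use (10) and $\kappa(L^6-1)>2\ell^*$. □

## 6. Counting the changes

We first show that the lists are short. The following bound is in the spirit of the isolation arguments of Beier and Vöcking (2006) and Röglin and Teng (2009).

A family of sets *shatters* a set $I$ if its intersections with $I$ include every subset of $I$. We use the lemma of Pajor (1985): a finite family shatters at least as many sets as it has members.

**Proposition 9.** *Let $\mathcal F$ be a fixed family of subsets of $N$ elements, whose losses are independent with densities at most $\phi$. The expected number of members of $\mathcal F$ with loss within $G$ of the minimum is at most $\sum_h\binom Nh(8G\phi)^h/h!$.*

**Proof.** Fix a set $I$ of $h$ elements and the losses outside $I$. For $J\subseteq I$, let $a_J$ be the least value of $\ell(Z\setminus I)$ over $Z\in\mathcal F$ with $Z\cap I=J$. If the near-optimal members shatter $I$, then $|a_J+\ell(J)-a_\emptyset|\le G$ for all $J\subseteq I$.

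Two loss vectors on $I$ with this property differ by at most $2G$ on every subset, and hence by at most $4G$ in the $\ell_1$-norm. All such vectors thus lie in a ball of volume $(8G)^h/h!$. Sum over $I$ and apply Pajor's lemma. □

**Corollary 4.** $\mathbb E|\mathcal Z_t|=k^{o(1)}$.

**Proof.** Treat the sets with and without $e_0$ separately. Given the number $N$ of large moves from $\Pi$ and their sizes, the losses are independent and uniform on $(0,\ell_0)$. By (11), $N$ is Poisson with mean $O(\ell_0d_0^{-1/2})$. Hence

$$\mathbb E|\mathcal Z_t|\le2\sum_h\frac{(CL^2d_0^{-1/2})^h}{h!^2}\le2\exp(CLd_0^{-1/4}).\qquad\square$$

Now fix $\tau,\delta>0$ such that $t=\tau/\min\{1,\lambda\}$ and $t'=\delta\max\{1,\lambda\}$ are at most $KU$. Let $S$ be the lightest set with $p(S)\ge\tau$. Let $S'$ be the most profitable set with $w(S')<w(S)+\delta$. Both are undominated.

No solution lies above the LP line. By Proposition 8(a), each point of that line with $|d|\le4KU$ has a solution within $(\ell_1+1)/k$ in both coordinates. Since the slope lies between $L^{-3}$ and $L^3$, it follows that $d(S)=t+o(1)$ and $d(S')=t+t'+o(1)$. Proposition 8(c) then gives

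$$\tau\le p(S)\le\tau+\xi,\qquad \delta-\xi\le w(S')-w(S)\le\delta.\tag{18}$$

Let $D_0$ count the small moves that lie in $S\setminus S'$ and have $d>0$, or lie in $S'\setminus S$ and have $d<0$. Put $\bar D=3L/\pi^2$.

**Proposition 10.** *For each fixed $\varepsilon\in(0,1)$ the following is likely: if the small parts of $S$ and $S'$ are nonempty and different, then $|D_0-\bar D|\le\varepsilon\bar D$.*

**Proof.** By Proposition 8(d), the large parts of $S$ and $S'$ lie in the lists for the integers nearest to $t$ and $t+t'$. By Corollary 4, these two lists likely have $k^{o(1)}$ members.

Condition on the large moves, and on the losses and signs of the small points. For each small point, exactly one of the two ways of belonging to just one of two sets contributes to $D_0$. Summing over all pairs $(H,H')$ of finite sets of small points therefore gives, for real $\theta$,

$$\sum_{H,H'}e^{-(\ell(H)+\ell(H'))/T+\theta D_0}=\prod_e(1+q_e)^2\bigl(1+(e^\theta-1)f_e(1-f_e)\bigr).$$

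By (14) the right side is at most $\exp(L+(e^\theta-1)\bar D+o(L))$.

Call a pair *bad* if both losses are at most $(1+o(1))\ell^*$ and $|D_0-\bar D|>\varepsilon\bar D$. Recall that $2\ell^*/T=L$. Taking $\theta=\ln(1\pm\varepsilon)$ shows that there are at most $k^{2-\zeta+o(1)}$ bad pairs, where $\zeta>0$ depends only on $\varepsilon$.

The absolute sizes of the small points are still independent, with bounded density. If $H$ and $H'$ are nonempty and different, two of their elements have linearly independent incidence vectors. So $(d(H),d(H'))$ has bounded joint density.

For fixed large parts, $(p(S),\,w(S')-w(S))$ is an affine function of this vector, with determinant $\kappa$ by (10). Thus (18) holds with probability $O(\xi^2/\kappa)=k^{-2+o(1)}$. A union bound over the bad pairs and the two lists gives $k^{-\zeta+o(1)}$. Together with Proposition 8(b), this proves the claim. □

## 7. Main result

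**Proposition 11.** *For SZ instances with $k\to\infty$, uniformly in $2\le m\le k^{1/5}$,*

$$\mathbb E|Y|=(1+o(1))\,\frac{\pi^2}{3}\,\frac{\gamma_mk^2}{\ln k}.$$

**Proof.** We evaluate (9). The upper convex boundary of all solutions consists of the edges of the classes, in order of decreasing slope. So almost every level $P$ corresponds to one edge, of displacement $(u,v)$ in some fractional class $N_a$, and to an offset $\tau\in(0,v)$ along that edge. Put $\lambda=v/u$, and let $b_a$ be the lighter end of the edge. The move $e_0$ goes to the heavier end.

By (2), the terms with $a=i$ contribute at most $k(m-1)$ in total, which is negligible. The $k(k-1)$ terms with $a\ne i$ are equal. Each is an integral with respect to a measure $\mu$ with the following description:

- The edge has intensity $\eta$, and $\tau$ has Lebesgue measure on $(0,v)$.
- Independently of these, $N_i$ has law $\Pr_i^*$, and the other $k-2$ classes have their original law.

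The total mass is less than $m$. By Proposition 4, $\mu(b_i>1)=\gamma_m$. We couple the $k-2$ classes with $\Pi$, using only $\lambda$, and take $\delta$ from Proposition 4. Fix $\varepsilon\in(0,1)$.

*Exceptional sets.* Each of the following has measure $O(mL^{-2})$.

1. $\kappa<L^{-3}$. By (6), the set $\kappa<\kappa_0$ has measure $O(\kappa_0)$ for any $\kappa_0\le1/4$.
2. $\max\{u,v\}>KU$. Here $(\sqrt u-\sqrt v)^2\ge K/4$, and integrating (6) gives $O(me^{-K/32})$. Outside this set $t\le KU$.
3. $t'>KU$. This follows from Proposition 4 and (12).
4. Two items of $N_i$ have losses within $\ell_0$ of each other. This has probability $O(m^2\ell_0/k)$.
5. A third item of $N_a$ has loss at most $\ell_0$. For $\lambda\le1$, its vertical distance from the line through the edge is a linear form in two consecutive profit differences, with a coefficient of absolute value at least $1/2$. Each triple of items thus qualifies with probability $O(m\ell_0/k)$, and the measure is $O(m^5\ell_0/k)$. For $\lambda>1$, exchange weights and profits.
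6. One of the likely events of Propositions 6, 8 and 10 fails.
7. The small parts of $S$ and $S'$ are equal, or one of them is empty.

To bound the last set, let $\mathcal Z$ be the union of the $O(KU)$ relevant lists, so that $\mathbb E|\mathcal Z|\le mk^{o(1)}$. If the small part of $S$ is empty, (18) confines $\tau$ to a set of length $|\mathcal Z|\xi$, and $N_a$ has fewer than $m$ edges. In the other two cases, note that $S$ and $\mathcal Z$ do not depend on $\delta$. Then (18) confines $\delta$ to a set of length $2|\mathcal Z|\xi$, and $\delta$ has density at most 1. The total measure is at most $m^2k^{-1+o(1)}$.

*Identifying the solutions.* Consider a point outside the exceptional sets. The geometric argument before (18) applies to $x=x(P)$, and (17) then gives $\ell(x)\le\ell_1+2<\ell_0$. So $x$ uses only moves. In particular $x_i=b_i$, and the rest of $x$ is $S$. If $b_i=1$, the integrand vanishes.

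Let $b_i>1$ and $y=y^i(x)$. Measure profit below the LP line at weight $w(x)$, in units of loss. Any choice $j<b_i$ in $N_i$ gives a shortfall of at least the loss of $j$. By Proposition 8(a), the choice $b_i^-$ allows a shortfall of at most its own loss plus $2\ell_1+4<\ell_0$. Since exceptional set 4 is excluded, $y_i=b_i^-$.

The rest of $y$ is therefore the best solution of the other classes with weight below $w(S)+\delta$. By the same geometric argument and (17), it uses only moves, so it equals $S'$.

*Upper bound.* Outside the exceptional sets we have $D(x,y)\ge D_0\ge(1-\varepsilon)\bar D$ whenever $b_i>1$. On them the integrand is at most 1. Hence

$$\mathbb E|Y|\le1+km+k^2\Bigl(\frac{\gamma_m}{(1-\varepsilon)\bar D}+O(mL^{-2})\Bigr).$$

*Lower bound.* Let $D'(x,y)$ count the classes $l$ with $0<w_{lx_l}-w_{ly_l}\le K$. In (8), take $f=1/D'$ if $N_i$ is one of these classes, and $f=0$ otherwise. Summing over $i$, the left side counts each state at most once.

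On the right side, discard the exceptional sets and the sets $\kappa<1/K$ and $\delta>K$. By (6) and (11), their total measure is $o(m)$. On the remainder, every large move from $\Pi$ changes the weight by at least $d_0/K-o(1)>K$. So only small moves and the classes $N_i$ and $N_a$ contribute to $D'$, and $D'\le D_0+2$. Hence

$$\mathbb E|Y|\ge k(k-1)\,\frac{\gamma_m-o(m)}{(1+\varepsilon)\bar D+2}.$$

By Corollary 1, $\gamma_m=\Theta(m)$. Since $\varepsilon$ was arbitrary, the two bounds give the result. □

For $m=2$ we have $\eta(u,v)=(1-u/2)(1-v/2)$. Then $\rho(\lambda)=1-\lambda/3$ for $\lambda\le1$, and $\rho(1/\lambda)=\lambda\rho(\lambda)$. This gives the value quoted in Section 1:

$$\gamma_2=16\int_0^1\kappa\Bigl(1-\frac\kappa3\Bigr)\Bigl(\frac1{12}-\frac\kappa{20}\Bigr)d\kappa=\frac{43}{135}.$$

## 8. Conclusions

Although SZ instances have no dominated items, dominance leaves fewer than $kn$ states on average. Formula (9) explains why: the expected number of upward changes along the list of states is at most $k^2(m-1)$, and each new state needs at least one. With two classes each state needs exactly one, which gives $(4-o(1))m$ states. With many classes and $m\le k^{1/5}$, the changes come in groups of about $(3/\pi^2)\ln k$, and the number of states is smaller by that factor.

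For $k\ge3$ outside the range of Proposition 11 we have proved only the upper bound of Corollary 2. The restriction $m\le k^{1/5}$ comes mainly from requiring at most one move per class, and we expect that it can be relaxed. Our results also do not cover the upper bound tests or the data-dependent order of classes in Pisinger's algorithm, so they do not predict the state counts in his Table 4.
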